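\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Pei--Cao--Zhang nonexistence theorem for heterogeneous multi-strategy network games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the network game with $m\ge2$ strategies in which each player is independently a conformist, a rebel, or a stubborn agent, and all types have positive probability. Pei, Cao, and Zhang proved that the probability of a pure strategy Nash equilibrium (PNE) tends to zero if the degrees have a bounded second moment and linearly many edges join nodes whose degrees are bounded and congruent to $1$ modulo $m$. We replace their variance computation with a single count, applied to a maximal family of disjoint neighborhoods. The resulting proof is elementary and self-contained. It also shows that the second-moment assumption can be relaxed to a sublinear maximum degree, and that under the original assumptions the probability is exponentially small in the number of players. An example shows that the second-moment assumption cannot simply be deleted.
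\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic question about a network game is whether it has a pure strategy Nash equilibrium (PNE). When all players want to match as many neighbors as possible, or all want to match as few as possible, a potential function gives a positive answer \citep{Monderer1996}. Mixed populations behave differently. A conformist and a rebel who observe only each other play matching pennies, and one of them always wants to move.

Several studies ask when this conflict persists in a larger network. \citet{Zhang2018} show that strong homophily ensures a PNE in the two-strategy game of conformists and rebels. \citet{Cao2026} include stubborn agents and prove that, with two strategies and random types, equilibria disappear on large sparse networks with Poisson degrees. \citet{Pei2026} allow any number $m$ of strategies. Their main result on random networks (Theorem~2 there) states that the probability of a PNE tends to zero as the number $n$ of players grows, under three assumptions on the degrees $d_i$ and the types:
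\begin{enumerate}
\item[(i)] $\sup_n \frac1n\sum_i d_i^2<\infty$;
\item[(ii)] for some constants $\alpha,K>0$, at least $\alpha n$ edges have both endpoints in $V^*=\{i: d_i\le K,\ d_i\equiv1\pmod m\}$;
\item[(iii)] given the network, the types are independent draws from a fixed distribution that gives every type positive probability.
\end{enumerate}
Their proof, the only one we know at this level of generality, is a second-moment argument. It introduces the number of copies of a local structure that excludes a PNE, bounds its mean, bounds its variance by counting pairs of overlapping neighborhoods, and applies Chebyshev's inequality. The resulting estimate is $O(1/n)$.

In this paper, we prove the same theorem without estimating a mean, a variance, or a covariance. We choose a maximal family of edges in $V^*$ with disjoint neighborhoods. A single count shows that the family is large, and each of its members has an independent chance of destroying all equilibria. Assumption (i) is used only to see that the maximum degree is $o(n)$.

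Two ingredients come from earlier work. The local structure is due to \citet{Cao2026} for $m=2$ and to \citet{Pei2026} for general $m$. The latter also construct it by treating common neighbors first. We verify from scratch everything we need about it. Multiplying probabilities over disjoint matching pennies edges is the method of \citet[Theorem~1.16]{Daskalakis2011}, who obtain exponential bounds for two-strategy graphical games with independent random payoff tables. In their model, vertex-disjoint edges are already independent. Here, such edges may remain dependent through shared neighbors of unbounded degree. Our contribution is to observe that maximality is enough to handle these neighbors.

The short argument also gives more. Under (ii) and (iii), a bounded degree moment of any order $q>1$ makes the probability of a PNE exponentially small in $n$. On the other hand, (ii) and (iii) alone do not force it to tend to zero.

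We proceed as follows. Section~2 sets up the game. Section~3 contains the proof and the exponential bound. Section~4 tests the sharpness of the result on networks with hubs, and Section~5 closes with a discussion.

\section{Model}

We use the conformist--rebel--stubborn (CRS) game of \citet{Pei2026} with random types. Its components are the following.

\begin{itemize}
\item The players $N=\{1,\dots,n\}$ are the nodes of a simple undirected graph with at least one edge. Player $i$ has neighbor set $N_i$ and degree $d_i=|N_i|$, and $\Delta=\max_i d_i$.

\item The strategies are $A=\{0,\dots,m-1\}$, where $m\ge2$.

\item There are $m+2$ types: conformist, rebel, and, for each $a\in A$, stubborn at $a$. Types are drawn as in (iii), and $p>0$ is the smallest of the $m+2$ type probabilities.

\item At a profile $\boldsymbol{x}\in A^N$, a conformist $i$ earns $|\{j\in N_i:x_j=x_i\}|$, and a rebel $i$ earns $|\{j\in N_i:x_j\ne x_i\}|$.
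\end{itemize}

\begin{definition}
A profile is a PNE if each stubborn agent plays its prescribed strategy and no conformist or rebel can earn strictly more by a unilateral change.
\end{definition}

Given $K>0$, let $F$ be the set of edges with both endpoints in $V^*$, so that (ii) reads $|F|\ge\alpha n$. For a fixed network $G$, we write $P(G)$ for the probability, over the types, that a PNE exists.

\section{Equilibrium analysis: General network structures}

\subsection{Nonexistence of PNE}

We begin with a bound that holds on every network. The second assertion below is Theorem~2 of \citet{Pei2026}.

\begin{theorem}\label{thm:main}
For every network $G$ and every $K>0$, with types drawn as in (iii),
\begin{equation}\label{eq:bound}
P(G)\le\bigl(1-p^{2K}\bigr)^{|F|/(2K^2\Delta)}.
\end{equation}
In particular, for CRS games on random networks satisfying (i)--(iii), the probability that a PNE exists tends to zero as $n\to\infty$.
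\end{theorem}

\begin{proof}
\emph{One edge.} For $e=uv\in F$, the set $B_e=N_u\cup N_v$ contains $u$ and $v$ and has at most $2K$ nodes. List $N_u\setminus\{v\}$ and $N_v\setminus\{u\}$, starting both lists with the common neighbors in the same order. Let $T_e$ be the event that $u$ is a conformist, $v$ is a rebel, and, for every $k$, the $k$th node of each list is stubborn at $k\bmod m$. This prescribes one type for each node of $B_e$, so $\mathbb P(T_e)\ge p^{2K}$. Both lists have length divisible by $m$. Hence, on $T_e$, the payoffs that $u$ and $v$ obtain from their stubborn neighbors do not depend on what they play. A PNE would then require $x_u=x_v$ for $u$ and $x_u\ne x_v$ for $v$, so none exists.

\emph{Many edges.} Choose a maximal family $e_1,\dots,e_t\in F$ for which the sets $B_{e_1},\dots,B_{e_t}$ are pairwise disjoint, and let $W$ be the union of these sets. By maximality, $W$ meets $B_e$ for every $e\in F$. That is, every edge of $F$ has an endpoint adjacent to a node of $W$. There are at most $\sum_{w\in W}d_w$ such endpoints, and each lies on at most $K$ edges, so
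\begin{equation}\label{eq:count}
|F|\le K\sum_{w\in W}d_w\le K\cdot 2Kt\cdot\Delta .
\end{equation}
The events $T_{e_1},\dots,T_{e_t}$ involve disjoint sets of players and are therefore independent. Thus $P(G)\le(1-p^{2K})^t$, and \eqref{eq:bound} follows from \eqref{eq:count}.

Finally, (i) gives $\Delta^2\le\sum_i d_i^2=O(n)$, so $|F|/\Delta\to\infty$ by (ii). Hence $P(G)\to0$, and, since $0\le P(G)\le1$, so does its average over the network.
\end{proof}

The last step needs only that $|F|/\Delta\to\infty$ in probability. It therefore applies whether the bounds in (i) and (ii) hold surely, almost surely, or with probability tending to one. By Markov's inequality, it also applies when (i) holds in expectation. More generally, under (ii) and (iii), assumption (i) can be replaced by $\Delta/n\to0$ in probability.

\subsection{Rate of decay}

Under (i)--(iii), the bound \eqref{eq:bound} is already $e^{-\Omega(\sqrt n)}$. The first inequality in \eqref{eq:count} gives the correct order of the exponent. The case $q=2$ below corresponds to assumption (i).

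\begin{corollary}\label{cor:rate}
Let types be drawn as in (iii), and let $G$ satisfy $|F|\ge\alpha n$ and $\sum_i d_i^q\le Mn$, where $\alpha,M>0$ and $q>1$. Then
\[
p^n\le P(G)\le e^{-cn},\qquad\text{where}\quad
c=\frac{p^{2K}}{2K}\left(\frac{\alpha}{KM^{1/q}}\right)^{q/(q-1)}.
\]
\end{corollary}

\begin{proof}
Since $|W|\le2Kt$, H\"older's inequality and \eqref{eq:count} give
\[
\alpha n\le K(2Kt)^{1-1/q}(Mn)^{1/q},
\]
which rearranges to $p^{2K}t\ge cn$. Hence $P(G)\le(1-p^{2K})^t\le e^{-cn}$. For the lower bound, a PNE exists whenever every player is stubborn at $0$.
\end{proof}

\section{Equilibrium analysis: Networks with hubs}

We now show that the ratio $|F|/\Delta$ in Theorem~\ref{thm:main} reflects a feature of the game. Fix integers $b\ge1$ and $k\ge m$. A \emph{block} consists of $m$ hubs and $k$ disjoint pairs of further nodes. Each paired node is joined to its partner and to all $m$ hubs, and there are no other edges. Let $H_{b,k}$ be the disjoint union of $b$ blocks.

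Paired nodes have degree $m+1$, and hubs have degree $2k>m+1$. Taking $K=m+1$, we obtain $|F|=bk$, $\Delta=2k$, and $n=b(2k+m)\le3|F|$. Thus (ii) holds with $\alpha=1/3$.

\begin{theorem}\label{thm:hubs}
With $K=m+1$ and types drawn as in (iii),
\[
P(H_{b,k})\ge p^{mb}=p^{2m|F|/\Delta}.
\]
\end{theorem}

\begin{proof}
With probability at least $p^{mb}$, all hubs are stubborn at $0$. We construct a PNE in this case. Each paired node sees strategy $0$ at least twice and every other strategy at most once. Let all conformists play $0$, which is a best response. If $m=2$, let all rebels play $1$, which is also a best response. If $m\ge3$, there are at least two nonzero strategies, so within each pair we can give every rebel a nonzero strategy different from that of its partner. Each rebel then differs from all of its neighbors and cannot earn more.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:hubs} show that $-\log P(H_{b,k})$ has order exactly $|F|/\Delta$, with constants depending only on $m$ and $p$. For $b=1$ and $k\to\infty$, assumptions (ii) and (iii) hold while the probability of a PNE stays at least $p^m$. Assumption (i) can therefore be weakened to $\Delta=o(n)$, but it cannot be omitted.

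\section{Discussion}

\subsection{Concluding remarks}

To exclude a PNE, one matching pennies edge is enough. The second-moment method shows that the number of such edges is concentrated, and for that purpose it must account for all overlaps between neighborhoods. Keeping only disjoint neighborhoods removes this task, and the probability bound becomes a product over independent trials. It also removes the need for a second moment of the degrees. For example, Corollary~\ref{cor:rate} applies to heavy-tailed degree sequences that satisfy (ii) and have a bounded moment of some order $q>1$. This gives a quantitative, $m$-strategy form of a remark of \citet{Cao2026} on scale-free networks.

\subsection{Future studies}

Our proof uses a single kind of obstruction, and we have not optimized the constant in Corollary~\ref{cor:rate}. It would be interesting to determine the exact exponential rate of $P(G)$ for a typical sparse Erd\H{o}s--R\'enyi network. Another question is which networks violating (ii) still lose their equilibria because of other local structures.

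\end{document}
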